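\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Potential games and $N$-fold integer programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemmecke, Onn and Weismantel extended Rosenthal's existence theorem to integer programming games in which the players pay marginal costs for shared elements. We prove a converse: every potential game with $N$ players and $k$ strategies each is such a game, with convex costs and only $\max\{N,\lceil\log_2k\rceil\}+1$ elements. This number is always optimal up to $1$, and it is optimal if $4\le k\le2^N$ and $N\ge12$. If the matrix entries are bounded by $\Delta$, the required number of elements is $\Theta(N+\log k+N\log k/\log(\Delta N\log k))$. This many suffice for an $N$-fold integer program, and they are needed even if only the set of equilibria is prescribed.
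\end{abstract}

\section{IP games and potential games}

In the integer programming games of Hemmecke, Onn and Weismantel \cite{HOW}, $N\ge2$ players share $n$ elements. A strategy of player $i$ is a vector $\ve x^i\in\Z^n$ with $A^i\ve x^i=\ve b^i$ and $\ve0\le\ve x^i\le\ve u^i$. A profile of strategies is \emph{feasible} if it satisfies the coupling constraint $\sum_iB^i\ve x^i\le\ve b^0$. All these data are integral. Element $j$ has a nondecreasing cost function $c_j:\R_+\to\R_+$, which we take to be convex everywhere except in Theorem \ref{thm:ext}(b). At the \emph{load} $\ve y=\sum_i\ve x^i$, the provider and player $i$ pay
\[
F(\ve y)=\sum_{j=1}^nc_j(y_j)\qquad\text{and}\qquad F(\ve y)-F(\ve y-\ve x^i),
\]
respectively. We call this an \emph{IP game}. Its (generalized) Nash-equilibria are the feasible profiles at which no feasible change of one strategy lowers $F$. So every feasible IP game has an equilibrium \cite[Theorem 1]{HOW}. This extends Rosenthal's theorem on congestion games \cite{Rosenthal}.

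Rosenthal's theorem has a well-known converse. Let $k\ge2$ and $[k]=\{1,\ldots,k\}$. A game with costs $C_1,\ldots,C_N:[k]^N\to\R$ is a \emph{potential game} if there is a function $\Phi$ such that $\Phi(\ve t)-C_i(\ve t)$ is independent of $t_i$ for every $i$. Monderer and Shapley \cite{MS} proved that every such game is a congestion game, and Milchtaich \cite{Milchtaich} proved that it is even a network congestion game. These representations must be large. An element of a congestion game carries only $N$ cost values, so counting dimensions shows that almost all $\Phi$ need at least $(k^N-1)/N$ elements.

We ask whether the extension to IP games has a converse too, and how many elements it takes. Convexity is the assumption under which equilibria are computed in \cite{HOW}. It is also what makes the question nontrivial: without it, two elements always suffice (Theorem \ref{thm:ext}(b)).

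An \emph{IP game on $[k]^N$} is an IP game together with injective maps $\ve x^i:[k]\to\Z^n$ such that the feasible profiles are exactly the tuples $(\ve x^1(t_1),\ldots,\ve x^N(t_N))$, $\ve t\in[k]^N$. We write $F[\ve t]$ for the provider's cost at $\ve t$. The IP game \emph{represents} a potential game if there is a constant $\kappa$ such that each player $i$ pays $C_i(\ve t)+\kappa$ at each $\ve t$. The constant is needed because marginal costs are nonnegative. Let $\nu(N,k)$ be the least $n$ such that every potential game on $[k]^N$ has a representation with $n$ elements. All logarithms are binary.

\begin{theorem}\label{thm:main}
For all $N,k\ge2$,
\[
\max\{N,\lceil\log k\rceil\}\le\nu(N,k)\le\max\{N,\lceil\log k\rceil\}+1.
\]
If $4\le k\le2^N$, and if $N$ is even or $N\ge13$, then $\nu(N,k)=N+1$.
\end{theorem}

\boproof The upper bound is Theorem \ref{thm:upper}(a) below. For the lower bounds we use games in which all players have the same cost $\Phi$. In a representation of such a game, $F[\ve t]-\Phi(\ve t)$ is constant.

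First let $\Phi(\ve t)=1$ if $t_1=t_2$, and $\Phi(\ve t)=0$ otherwise. If $k>2^n$, then two strategies $\ve x^1(a')$ and $\ve x^1(a'')$ are congruent modulo $2$. Their midpoint is integral and all constraints are linear, so the midpoint is a third strategy $\ve x^1(a)$. At a profile with $t_1=t_2=a$, player $1$ lowers $F$ both by moving to $a'$ and by moving to $a''$. This contradicts convexity. Hence $n\ge\log k$.

Next, label the first four strategies of each player by the pairs $(s,\varepsilon)\in\{0,1\}^2$. If $k<4$, label two strategies and use only $s=0$. For a function $\chi:\{0,1\}^N\to\{\pm1\}$ put
\[
\Phi(\ve s,\ve\varepsilon)=\chi(\ve s)(-1)^{\varepsilon_1+\cdots+\varepsilon_N},
\]
and put $\Phi=0$ on all other profiles. Given a representation, let $V_{\ve s}$ be the $n\times N$ matrix with columns $\ve x^i(s_i,1)-\ve x^i(s_i,0)$. We claim that
\begin{equation}\label{eq:sign}
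\ve w\ne\ve0,\quad V_{\ve s}\ve w\ge\ve0\qquad\Longrightarrow\qquad\chi(\ve s)\,w_1\cdots w_N<0.
\end{equation}
Otherwise we can choose $\ve\varepsilon$ with $w_i=(-1)^{\varepsilon_i}|w_i|$ for all $i$ and with $\Phi(\ve s,\ve\varepsilon)=1$. Scale $\ve w$ so that $\sum_i|w_i|=1$. Let $\ve y$ be the load at $(\ve s,\ve\varepsilon)$, and let $\ve y^i$ be the load after changing $\varepsilon_i$. Then $F(\ve y^i)<F(\ve y)$ and $\sum_i|w_i|\ve y^i=\ve y+V_{\ve s}\ve w\ge\ve y$. Monotonicity and convexity give $F(\ve y)\le\sum_i|w_i|F(\ve y^i)<F(\ve y)$, which is absurd.

Let $\bar V_{\ve s}$ arise from $V_{\ve s}$ by subtracting the last row from the others and then deleting it. If $\bar V_{\ve s}\ve w=\ve0$, then $V_{\ve s}\ve w$ is a multiple of the all-ones vector $\ve1$. So, for $\ve w\neq\ve0$, (\ref{eq:sign}) applies to $\ve w$ or to $-\ve w$, and $\ve w$ has no zero entry. The kernel of $\bar V_{\ve s}$ therefore has dimension at most one. This gives $n\ge N$.

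Suppose now that $k\ge4$ and $n=N$. Then the kernel of $\bar V_{\ve s}$ is spanned by the vector $\ve m(\ve s)$ of its signed maximal minors. Write $V_{\ve s}\ve m(\ve s)=\sigma(\ve s)\ve1$.

If $N$ is even, (\ref{eq:sign}) gives $\chi(\ve s)=-\sign\prod_im_i(\ve s)$. The minor $m_i(\ve s)$ omits column $i$, so it does not depend on $s_i$. Hence $\prod_{\ve s}m_i(\ve s)>0$ for each $i$, and $\prod_{\ve s}\chi(\ve s)=1$. Thus a function $\chi$ that takes the value $-1$ exactly once requires $N+1$ elements.

If $N$ is odd, then $\sigma(\ve s)\ne0$, since otherwise (\ref{eq:sign}) would apply to both $\pm\ve m(\ve s)$. Applying it to $\sigma(\ve s)\ve m(\ve s)$ gives
\[
\chi(\ve s)=-\sign\Big(\sigma(\ve s)\prod_im_i(\ve s)\Big).
\]
So $\chi$ is a sign pattern of $2^N$ fixed polynomials of degree at most $N^2$ in the $2N^2$ coordinates of the vectors $\ve x^i(s,1)-\ve x^i(s,0)$. By Warren's theorem \cite{Warren}, $p$ real polynomials of degree at most $d$ in $q\le p$ variables have at most $(4edp/q)^q$ sign patterns in $\{\pm1\}^p$. Here this number is below $2^{2N^2(N+3)}$, which is less than $2^{2^N}$ for $N\ge13$. Again some $\chi$ requires $N+1$ elements. \eoproof

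The number $N+1$ has a geometric counterpart. Fukuda and Weibel \cite{FW} constructed $N$ polytopes in $\R^{N+1}$, with arbitrarily many vertices, such that every sum of vertices is a vertex of the Minkowski sum. Sanyal \cite{Sanyal} showed that this is impossible in $\R^N$ if each polytope has more than $N$ vertices. His result does not give our lower bound, because the loads in a representation of a single game need not be in convex position. Our upper bound borrows the arrangement of Fukuda and Weibel, namely polygons in planes through a common line. In addition it must produce a separable function $F$, the individual costs $C_i$, and strategy sets that consist of all integer solutions of a linear system.

\section{Representation results for convex cost functions}

The constraints that we construct depend on $N$ and $k$, but not on the game. The game is stored in piecewise linear cost functions, which may have exponentially many pieces. As in proofs of Kolmogorov--Arnold representations (see \cite{SH}), the load of one element encodes the whole profile in a positional number system. We add a large square to the cost of this element to make it convex, and we cancel that square by convex costs on the other elements.

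\begin{lemma}\label{lem:interp}
Let $Y\subset\R$ be a finite set whose points are at least $g$ apart. Let $\lambda\ge0$, and let $\psi:Y\to\R$ satisfy $|\psi|\le\lambda g^2/2$. Then
\[
c(y)=\max_{a\in Y}\big(2\lambda ay-\lambda a^2+\psi(a)\big)
\]
satisfies $c(a)=\lambda a^2+\psi(a)$ for all $a\in Y$. For every $y$, the maximum is attained at the nearest point of $Y$ to the left or to the right of $y$.
\end{lemma}

\boproof The term of $a$ equals $\lambda y^2-\lambda(y-a)^2+\psi(a)$. If $a'\in Y\setminus\{a\}$ lies in the closed interval between $y$ and $a$, then $(y-a)^2\ge(y-a')^2+g^2$. So the term of $a'$ is at least that of $a$. Both claims follow. \eoproof

Marginal costs involve loads from which one player is absent. We treat absence as an additional strategy $0$, and we allow negative coordinates for the moment. Given maps $\ve x^i:[k]\to\Z^n$, put
\[
\ve x^i(0)=\ve0,\qquad T=\{0,\ldots,k\}^N,\qquad\ve y(\ve t)=\sum_i\ve x^i(t_i)\quad(\ve t\in T).
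\]
Call a function on $\R$ \emph{admissible} if it is the maximum of finitely many affine functions with positive slopes. Call the family $(\ve x^i)$ \emph{universal} if every $\varphi:T\to\R$ can be written as $\varphi(\ve t)=\sum_jc_j(y_j(\ve t))$ with admissible $c_j$. By scaling, it suffices to check this for $|\varphi|\le1/2$. In a universal family, all maps $\ve x^i$ are injective.

\begin{lemma}\label{lem:glue}
For each universal family there is an integer $R$ such that the vectors $\ve x^i(t)+R\ve1$, $t\in[k]$, are nonnegative and have the following property. For every potential game on $[k]^N$ there are convex increasing functions $\hat c_j:\R_+\to\R_+$ and a constant $\kappa$ such that, with these strategies and cost functions, player $i$ pays $C_i(\ve t)+\kappa$.
\end{lemma}

\boproof Let $\rho$ be the largest $|y_j(\ve t)|$ over all $j$ and all $\ve t\in T$, and put $R=2\rho$. Each $\ve x^i(t)$ is one of the vectors $\ve y(\ve t)$, so its translate is nonnegative.

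For $\ve t\in[k]^N$ let $\ve t^{(i)}$ arise by replacing $t_i$ with $0$. Put $\varphi(\ve t)=\Phi(\ve t)$ and $\varphi(\ve t^{(i)})=\Phi(\ve t)-C_i(\ve t)$. This is well defined because $\Phi$ is a potential. Put $\varphi=0$ on the rest of $T$. Take admissible functions $c_j$ for $\varphi$, and $c_j^0$ for the zero function. The functions $c_j'=c_j+\alpha c_j^0$ also yield $\varphi$, and for large $\alpha$ every slope of $c_j'$ exceeds every slope of $c_j$. Define
\[
\hat c_j(y)=\max\big\{c_j(y-(N-1)R)-c_j(\rho),\;c_j'(y-NR)-c_j'(-\rho)\big\}+\kappa_j,
\]
with $\kappa_j$ chosen so that $\hat c_j(0)=0$. This function is convex and increasing. Both terms of the maximum vanish at $(N-1)R+\rho=NR-\rho$. By the choice of $\alpha$, the first is larger to the left of this point and the second is larger to the right.

The load $NR+y_j(\ve t)$ of all players is at least $NR-\rho$, and the load $(N-1)R+y_j(\ve t^{(i)})$ without player $i$ is at most $NR-\rho$. Hence player $i$ pays
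\[
\varphi(\ve t)-\varphi(\ve t^{(i)})+\sum_j\big(c_j(\rho)-c_j'(-\rho)\big),
\]
which is $C_i(\ve t)$ plus a constant. \eoproof

Suppose that $\ve x^i([k])=\{\ve x\in\Z^n:A^i\ve x=\ve b^i,\ \ve x\le\ve u^i\}$. Then the translated set has a description of the form required in an IP game, with the same matrix $A^i$ and with redundant constraints $\ve x\ge\ve0$. We may therefore describe strategies by equations and upper bounds. Missing upper bounds can be supplied by redundant ones.

We will use the following Haar-type matrix $H=(h_{ji})\in\Z^{N\times N}$. Its first row is $\ve1$. Split $[N]$ into two parts of nearly equal size, and continue recursively down to singletons. For each of the $N-1$ splits, say into $I$ and $I'$, take a row that equals $|I'|$ on $I$, equals $-|I|$ on $I'$, and vanishes elsewhere. The rows $\ve h_j$ are nonzero and pairwise orthogonal, and each column has at most $1+\lceil\log N\rceil$ nonzero entries. For $j>N$ put $h_{ji}=0$.

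\begin{lemma}\label{lem:par}
Let $n\ge N+1$, let $\ve e^i:[k]\to\Z^{n-1}$ be arbitrary maps, and put $\tau_i(t)=(k+1)^{i-1}t$. Then there are positive integers $M$ and $\Lambda$ such that the following family is universal:
\[
x^i_j(t)=Mh_{ji}\tau_i(t)+e^i_j(t)\quad(j<n),\qquad x^i_n(t)=-M^2\tau_i(t)^2-\Lambda\sum_{j<n}x^i_j(t).
\]
\end{lemma}

\boproof With $\ve e^i(0)=\ve0$, the formulas also hold for $t=0$. Let $\lambda_j=\|\ve h_j\|^{-2}$ for $j\le N$, and $\lambda_j=0$ for $j>N$. For $\ve t\in T$ write $\ve\tau=(\tau_i(t_i))_i$ and $\ve y=\ve y(\ve t)$. For $j<n$ we have $y_j=M\,\ve h_j\cdot\ve\tau+O(1)$, where the implied constants are independent of $M$ and $\Lambda$. Orthogonality gives $\sum_j\lambda_j(\ve h_j\cdot\ve\tau)^2=\|\ve\tau\|^2$. Therefore
\[
W(\ve t):=\sum_{j<n}\big(\lambda_jy_j^2+\Lambda y_j\big)+y_n=\sum_{j<n}\lambda_jy_j^2-M^2\|\ve\tau\|^2=O(M).
\]
The integers $\ve h_1\cdot\ve\tau=\sum_i(k+1)^{i-1}t_i$ are distinct for distinct $\ve t\in T$. So we can fix $M$ such that the numbers $y_1(\ve t)$ are at least $M/2$ apart and $|W|+1\le\lambda_1M^2/8$. Then fix $\Lambda$ larger than all $2\lambda_j|y_j(\ve t)|$ with $j<n$.

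Let $|\varphi|\le1/2$. For $j<n$ apply Lemma \ref{lem:interp} to $Y=y_j(T)$ and $\lambda=\lambda_j$. Take $\psi(y_1(\ve t))=\varphi(\ve t)-W(\ve t)$ for $j=1$, and $\psi=0$ for $j>1$. Let $c_j$ be the resulting function plus $\Lambda y$, and let $c_n(y)=y$. These functions are admissible, and $\sum_jc_j(y_j(\ve t))=W(\ve t)+\varphi(\ve t)-W(\ve t)$. \eoproof

With $\ve e^i=\ve0$, we see that $N+1$ elements would suffice for every $k$ if arbitrary finite strategy sets were allowed. The terms $\ve e^i$ serve to give the strategy sets linear descriptions. When no coupling constraint is allowed, we also use Glover's linearization of a product with a binary variable \cite{Glover}, in the following form.

\begin{lemma}\label{lem:square}
Let $K=2^r$. Consider the system in $5r+1$ integer variables that consists of $\theta=\sum_{s=0}^{r-1}2^sz_s$ and, for $s=0,\ldots,r-1$, of
\[
p_s+q_s=-\theta,\quad p_s+p_s'=-Kz_s,\quad q_s+q_s'=Kz_s-K,\quad p_s,p_s',q_s,q_s'\le0.
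\]
It has exactly one solution for each $\theta\in\{0,\ldots,K-1\}$ and no others. Every solution satisfies $\theta^2=-\sum_s2^sp_s$.
\end{lemma}

\boproof The sign conditions force $z_s\in\{0,1\}$, so the $z_s$ are the binary digits of $\theta$. If $z_s=1$, then $(p_s,p_s',q_s,q_s')=(-\theta,\theta-K,0,0)$. If $z_s=0$, this vector is $(0,0,-\theta,\theta-K)$. In both cases $p_s=-z_s\theta$. \eoproof

\begin{theorem}\label{thm:upper}
Let $r=\lceil\log k\rceil$. Every potential game on $[k]^N$ is represented
\begin{itemize}
\item[(a)] by an IP game with $n=\max\{N,r\}+1$ elements;
\item[(b)] by an IP game with $n=\max\{N,\,5r+\lceil\log N\rceil+2\}+1$ elements and no coupling constraint.
\end{itemize}
In both cases, only the cost functions depend on the game.
\end{theorem}

\boproof (a) Write $t-1=\sum_{s=0}^{n-2}2^sz_s$ with $\ve z=\ve z(t)\in\{0,1\}^{n-1}$, and let $(f_1,\ldots,f_{n-1})=(z_1,\ldots,z_{n-2},t)$. Note that $n\ge3$. Apply Lemma \ref{lem:par} with $e^i_1=f_1$ and $e^i_j=h_{ji}f_1+f_j$ for $1<j<n$. From $\ve x=\ve x^i(t)$ we recover, in this order,
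\begin{gather*}
f_j=x_j-h_{ji}x_1\quad(1<j<n),\qquad f_1=x_1-M(k+1)^{i-1}f_{n-1},\\
z_0=f_{n-1}-1-\sum_{s=1}^{n-2}2^sf_s.
\end{gather*}
So an affine map with integer coefficients sends each $\ve x^i(t)$ to $\ve z(t)$. If a convex combination of the vectors $\ve x^i(t)$ is integral, then so is the same combination of the distinct $0/1$-vectors $\ve z(t)$, and hence the combination is trivial.

Thus the translated strategies of Lemma \ref{lem:glue} are the only integer points in their convex hull. Describe this hull by integral inequalities, and enter them as rows of the coupling constraint, with zero coefficients for all other players. Take $A^i=0$, $\ve b^i=\ve0$ and $\ve u^i$ large. Lemma \ref{lem:glue} supplies the costs.

(b) For each $i$ there is a set $J_i$ of $5r+1$ indices $j<n$ with $h_{ji}=0$. On $J_i$, let $\ve e^i(t)$ be the solution in Lemma \ref{lem:square} with $\theta=t-1$. Elsewhere let it be zero. The coordinates of $\ve x^i(t)$ in $J_i$ are then described by that system and the bound $\theta\le k-1$. Both $t$ and $t^2$ are affine functions of these coordinates with integer coefficients, and hence so are all other coordinates of $\ve x^i(t)$. This describes $\ve x^i([k])$ by equations and upper bounds, and Lemmas \ref{lem:par} and \ref{lem:glue} apply. \eoproof

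In particular, $N+1$ elements suffice without any coupling for $k$ up to $2^{N/5-O(\log N)}$.

These constructions give each player a separate matrix with large entries. The polynomial time algorithm of \cite[Theorem 3]{HOW} works with one fixed matrix $A$ for all players, so that minimizing $F$ is an $N$-fold integer program. We now show that a common matrix with small entries still represents all potential games. For an integer $\Delta\ge1$ put
\[
n_0(N,k,\Delta)=N+\log k+\frac{N\log k}{\log(\Delta N\log k)}.
\]

\begin{theorem}\label{thm:nfold}
For all $N,k\ge2$ and $\Delta\ge1$ there are a matrix $A$ with $O(n_0(N,k,\Delta))$ columns and entries in $\{-\Delta,\ldots,\Delta\}$, and vectors $\ve b,\ve u^1,\ldots,\ve u^N$, with the following property. Every potential game on $[k]^N$ is represented by an IP game with the constraints $A\ve x^i=\ve b$, $\ve0\le\ve x^i\le\ve u^i$ and no coupling constraint.
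\end{theorem}

\boproof Let $K=2^r\ge2$ be a parameter, let $d$ be the least integer with $K^d>k$, and put $D=Nd$. For $a=0,\ldots,d-1$ take a copy of the system in Lemma \ref{lem:square}, with variables $\theta_a$, $p_{a,s}$, and so on. Add variables $v_a$ for $0\le a<d$ and $\xi_l,w_l,w_l'$ for $0\le l<D$, subject to
\begin{gather}
v_a=\theta_a+Kv_{a+1},\qquad1\le v_0\le k,\qquad\theta_a=\sum_{i=1}^N\xi_{(i-1)d+a},\notag\\
w_l=\xi_l+Kw_{l+1},\qquad w_l'=\xi_l-Kw_{l+1},\label{eq:horner}
\end{gather}
where $v_d=w_D=0$. For player $i$ impose bounds that force $\xi_l=0$ unless $(i-1)d\le l<id$.

Player $i$ has exactly one solution for each $t=v_0\in[k]$. In it, the $\theta_a=\xi_{(i-1)d+a}$ are the digits of $t$ in base $K$, and $w_0=K^{(i-1)d}t$. Hence the load of $w_0$ takes distinct integer values on $T$.

\emph{A quadratic identity.} In this paragraph, the names of the variables denote their loads at some $\ve t\in T$. The equations (\ref{eq:horner}) are homogeneous, so they hold for loads. With $\mu=2K^2$ they give $w_l^2+w_l'^2=2\xi_l^2+\mu w_{l+1}^2$. Multiplying by $\mu^l$ and summing, we get
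\[
w_0^2+\sum_l\mu^lw_l'^2=2\sum_l\mu^l\xi_l^2.
\]
Each $\xi_l$ is used by only one player. So $\sum_l\xi_l^2$ is the sum of the squared digits of all $t_i$, and by Lemma \ref{lem:square} it equals $-\sum_{a,s}2^sp_{a,s}$. Consequently
\begin{equation}\label{eq:identity}
w_0^2+\sum_l\mu^lw_l'^2+2\sum_l(\mu^D-\mu^l)\xi_l^2+2\mu^D\sum_{a,s}2^sp_{a,s}=0.
\end{equation}

\emph{Small entries.} If $K\le\Delta$, all coefficients are already small enough. Otherwise we add variables that are determined by the old ones. First replace each equation $\theta=\sum_s2^sz_s$ by
\[
\theta=g_0,\qquad g_s=z_s+g_{s+1}+g_{s+1}',\qquad g_s'=g_s\qquad(0\le s<r),
\]
where $g_r=g_r'=0$. Now all coefficients lie in $\{0,\pm1,\pm K\}$. Divide the variables into groups of size $K$, after adding fewer than $K$ variables that are set to zero. Let $U$ be Sylvester's Hadamard matrix of order $K$. It has entries $\pm1$ and satisfies $U^2=KI$. For each group $\ve x$ introduce $\ve x'=U\ve x$ and $\ve x''=U\ve x'$, and replace every term $Kx_j$ by $x_j''$. All coefficients now lie in $\{0,\pm1\}$.

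\emph{Universality.} In both cases, finally add the negative of every variable as a new variable. This turns lower bounds into upper bounds, and it makes $\sum_jy_j(\ve t)=0$. The equations are the same for all players. By (\ref{eq:identity}), for every $\Lambda$ we have an identity
\[
\sum_j\big(\lambda_jy_j(\ve t)^2+(\beta_j+\Lambda)y_j(\ve t)\big)=0\qquad(\ve t\in T)
\]
with fixed integers $\lambda_j\ge0$ and $\beta_j$, where $\lambda_j=1$ for the element $w_0$. Let $|\varphi|\le1/2$. Apply Lemma \ref{lem:interp} to each element, with $Y=y_j(T)$, $g=1$ and $\lambda=\lambda_j$. Take $\psi(y_j(\ve t))=\varphi(\ve t)$ for the element $w_0$, and $\psi=0$ for all others. Then add $(\beta_j+\Lambda)y$. For large $\Lambda$ the resulting functions are admissible, and they yield $\varphi$. So the family is universal and Lemma \ref{lem:glue} applies.

\emph{The number of elements.} We have used $O(dr+Nd)$ elements, and $O(K)$ more if $K>\Delta$. Put $L=N\log k\ge2$, and let $K$ be the largest power of two that is at most $\min\{2k,\max\{\Delta,2\sqrt L\}\}$. Then $K\ge2$. If $K>\Delta$, then $K\le2\sqrt L\le N+\log k$. From $d\le1+(\log k)/r$ we get $dr\le1+2\log k$ and $Nd\le N+L/r$. If $d=1$, we are done. If $d>1$, then $K\le k$, and so $2K>\max\{\Delta,2\sqrt L\}$. This implies $K^4>\Delta L$, and thus $L/r\le4L/\log(\Delta L)$. \eoproof

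\section{Inverse equilibrium problem}

The inverse problem posed in \cite{HOW} asks for cost functions under which one given profile is an equilibrium. Let us prescribe the whole set of equilibria instead. Every nonempty $E\subseteq[k]^N$ is the set of equilibria of a potential game, namely the one in which all players pay the Hamming distance to $E$. For the constraints of Theorem \ref{thm:nfold}, this inverse problem is therefore solvable with convex costs for every nonempty $E$.

Prescribing $E$ asks much less than prescribing all costs. Nevertheless it takes the same number of elements up to a constant factor, even if the constraints may depend on $E$.

\begin{lemma}\label{lem:inverse}
Suppose that every nonempty $E\subseteq[k]^N$ is the set of equilibria of some IP game on $[k]^N$ with $n$ elements.
\begin{itemize}
\item[(a)] We have $n\ge N/4$.
\item[(b)] We have $n\ge\log k$.
\item[(c)] Let $\delta\ge1$ be an integer that bounds the absolute values of all subdeterminants of the matrices $\binom{A^i}{B^i}$ in these games. Then $8N^2n^2\delta\ge k^{N-2}$.
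\end{itemize}
\end{lemma}

\boproof (a) Let $E$ consist of the profiles in which an even number of players use strategy $1$. A \emph{flip} is a move of one player from $1$ to $2$ or from $2$ to $1$. It changes membership in $E$, and it changes the load by $\pm\ve v_i$, where $\ve v_i=\ve x^i(2)-\ve x^i(1)$.

Suppose that $N>4n$. Choose a set $I_1$ of players whose vectors form a basis of the span of all $\ve v_i$. Remove these players, and choose $I_2$, $I_3$ and $I_4$ successively in the same way. Some player $h$ remains, and $\ve v_h$ lies in each of the four spans. By orienting the flips suitably, we find $\ve t\in\{1,2\}^N$ such that the load changes of the flips in $I_a$ have $\ve v_h$ as a nonnegative combination for $a=1,2$, and $-\ve v_h$ for $a=3,4$.

Let $\ve s$ satisfy $s_h=t_h$ and differ from $\ve t$ in at most one player. Let $\ve s'$ arise from $\ve s$ by flipping $h$. We claim that $F[\ve s]=F[\ve s']$. One of the two profiles lies outside $E$. It agrees with $\ve t$ on one of $I_1,I_2$ and on one of $I_3,I_4$. So, at this profile, $\ve0$ is a convex combination of load changes of flips in which the flip of $h$ has positive weight. Each flip leads to an equilibrium and hence does not increase $F$. By convexity, the flip of $h$ cannot decrease $F$ either. This proves the claim.

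It follows that $F[\ve t]=F[\ve t']$, and that the same values of $F$ can be reached from $\ve t$ and from $\ve t'$ by a move of one player. So both profiles are equilibria or neither is. But exactly one of them lies in $E$.

(b) This is trivial for $k=2$. For $k\ge3$ take $E=\{\ve t:t_1\ne t_2\}$. This set is connected under moves of single players, because player $1$ can move between any two values after player $2$ has moved to a third. Adjacent equilibria have equal values of $F$, so $F$ has a constant value $F_0$ on $E$. Every other profile is adjacent to $E$ and so has value at least $F_0$. It is not an equilibrium, so its value exceeds $F_0$. The midpoint argument in the proof of Theorem \ref{thm:main} now gives $k\le2^n$.

(c) We first show that any two strategies $\ve x,\ve x'$ of a player satisfy
\begin{equation}\label{eq:diam}
\|\ve x'-\ve x\|_\infty\le\omega:=nk\delta,
\end{equation}
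using the cone decomposition of Cook, Gerards, Schrijver and Tardos \cite{CGST}. Fix the strategies of the other players. The strategies of our player are then the integer points of a polytope $\{\ve z:Q\ve z\le\ve q\}$, where $Q$ consists of the rows of $\pm A^i$, $B^i$ and $\pm I$.

Consider the cone of all $\ve g$ such that each entry of $Q\ve g$ is zero or has the sign of the corresponding entry of $Q(\ve x'-\ve x)$. It is pointed. By Cramer's rule and Carath\'eodory's theorem, $\ve x'-\ve x$ is a sum of at most $n$ terms $\alpha_l\ve g_l$, where $\alpha_l\ge0$ and $\ve g_l$ is a nonzero integer vector in the cone with $\|\ve g_l\|_\infty\le\delta$. By the sign condition, $\ve x+a\ve g_l$ is a strategy for every integer $a$ with $0\le a\le\alpha_l$. Hence $\alpha_l<k$, and (\ref{eq:diam}) follows.

Now we count sets of equilibria. There are at most $(2\omega+1)^{nNk}$ choices for the vectors $\ve x^i(t)-\ve x^i(1)$. Fix one, and let $\ve y^0$ denote the load at $(1,\ldots,1)$. The differences $F[\ve s]-F[\ve t]$ are $p=k^{2N}$ fixed linear forms in the at most $q=n(2N\omega+1)$ numbers $c_j(y^0_j+a)$, $a\in\Z$, $|a|\le N\omega$. Their signs determine the equilibria. An arrangement of $p$ hyperplanes in $\R^q$ has at most $\sum_{l\le q}2^l\binom pl\le(2p+1)^q$ faces. Therefore
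\[
2^{k^N}-1\le(2\omega+1)^{nNk}\,(2k^{2N}+1)^{n(2N\omega+1)}.
\]
Since $\log(2\omega+1)\le2\omega$ and $\log(2k^{2N}+1)\le2Nk$, we get $k^N-1\le2nNk\omega+6nN^2k\omega$. Thus $k^N\le8nN^2k\omega=8N^2n^2k^2\delta$. \eoproof

By (c), totally unimodular constraints require at least $k^{N/2-1}/(3N)$ elements, although entries $0,\pm1$ allow $O(N\log k)$. The lemma also shows that Theorem \ref{thm:nfold} is tight in all three parameters.

\begin{theorem}\label{thm:tight}
Let $N,k\ge2$ and $\Delta\ge1$, and consider IP games on $[k]^N$ in which all entries of all $A^i$ and $B^i$ are at most $\Delta$ in absolute value. Both of the following numbers are $\Theta(n_0(N,k,\Delta))$, with absolute constants:
\begin{itemize}
\item[(a)] the least number of elements with which every potential game can be represented;
\item[(b)] the least number of elements with which every nonempty set of profiles can be made the set of equilibria.
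\end{itemize}
\end{theorem}

\boproof The number in (a) is at least the number $n$ in (b), and it is $O(n_0)$ by Theorem \ref{thm:nfold}. Lemma \ref{lem:inverse}(a) and (b) give $N+\log k\le5n$. It remains to show $L/\log(\Delta L)=O(n)$ for $L=N\log k$. This is clear if $N<32$ or $n\ge L$. Otherwise apply Lemma \ref{lem:inverse}(c) with $\delta=(n\Delta)^n$. As $8N^2\le k^{N/2-2}$ for $N\ge32$, we obtain $(n\Delta)^{3n}\ge n^2\delta\ge k^{N/2}$. Hence $L\le6n\log(n\Delta)\le6n\log(\Delta L)$. \eoproof

Because equilibria can be placed anywhere, they are hard to find when the costs are given by evaluation oracles, as they are in \cite{HOW}.

\begin{corollary}\label{cor:oracle}
Let $n$ be sufficiently large and $1\le\Delta\le2^n$. Consider IP games with $n$ elements, no coupling constraint, at most $n$ players with at most $2^n$ strategies each, and a common matrix with entries in $\{-\Delta,\ldots,\Delta\}$. The worst-case number of oracle calls needed to find an equilibrium is $(n\Delta)^{\Theta(n)}$. The lower bound holds for randomized algorithms with success probability $2/3$.
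\end{corollary}

\boproof The proof of (\ref{eq:diam}) applies to any player with at most $k$ strategies. So each coordinate of the load takes $(n\Delta)^{O(n)}$ values, and we can evaluate the costs at all of them.

For the lower bound take $N=\lfloor\varepsilon n\rfloor$ and $k=\lfloor(n\Delta)^\varepsilon\rfloor$, with a small constant $\varepsilon>0$. For large $n$ we have $k\ge2$, $\log k\le2\varepsilon n$ and $\log(\Delta N)\ge\frac12\log(n\Delta)$. Hence $n_0(N,k,\Delta)\le5\varepsilon n$, and Theorem \ref{thm:nfold} needs at most $n$ elements. Add unused elements if necessary.

Let $\Phi$ be a function on $[k]^N$ given by an oracle. After composing it with a fixed increasing function, we may assume $|\Phi|\le1/2$. Represent the game in which all players pay $\Phi$. Then $\varphi=\Phi$ on $[k]^N$, and $\varphi=0$ on the rest of $T$. The slopes of the affine functions used in the proof of Theorem \ref{thm:nfold} do not depend on $\Phi$, so $\alpha$ in Lemma \ref{lem:glue} can be fixed in advance. By the last claim of Lemma \ref{lem:interp}, each evaluation of a cost function then takes a constant number of values of $\Phi$.

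The equilibria are the local minima of $\Phi$ on the Hamming graph on $[k]^N$, which is vertex-transitive and has diameter $N$. Dinh and Russell \cite[Theorem 1]{DR} proved that randomized local search on a connected vertex-transitive graph with $v$ vertices and diameter $d$ takes $\Omega(\sqrt v/(d\log v))$ queries. Here this is $\Omega(k^{N/2}/(N^2\log k))=(n\Delta)^{\Omega(n)}$. \eoproof

The constraints in these games have encoding length polynomial in $n$. So, once the matrix is not fixed, $n^{\Omega(n)}$ oracle calls are needed even for entries $0,\pm1$, and even if any equilibrium is accepted in place of a minimizer of $F$.

\section{Extension to generalized games and non-convex costs}

So far the feasible profiles formed a product. A \emph{potential game with a shared constraint} consists of a nonempty set $S\subseteq[k]^N$ of feasible profiles and functions $C_i,\Phi:S\to\R$ such that $\Phi-C_i$ agrees on any two profiles of $S$ that differ only in player $i$. Every feasible IP game is of this kind for some $k$. A representation is defined as before, with $S$ in place of $[k]^N$. The converse holds in this generality too, with no additional elements. The second part below shows that convexity accounts for all the growth of $n$ in Theorem \ref{thm:main}.

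\begin{theorem}\label{thm:ext}
Let $N,k\ge2$.
\begin{itemize}
\item[(a)] Every potential game with a shared constraint $S\subseteq[k]^N$ is represented by an IP game with convex costs and $\max\{N,\lceil\log k\rceil\}+1$ elements.
\item[(b)] If the cost functions need only be increasing, then every potential game on $[k]^N$ is represented with two elements and no coupling constraint.
\end{itemize}
\end{theorem}

\boproof (a) Extend $\Phi$ arbitrarily to $[k]^N$, and extend each $\Phi-C_i$ to a function that is independent of $t_i$. This gives a potential game on $[k]^N$, which we represent by Theorem \ref{thm:upper}(a). Let $\ve t\in[k]^N\setminus S$. By universality, some convex function equals $1$ at the load of $\ve t$ and $0$ at the loads of all other profiles. So the load of $\ve t$ is not in the convex hull of the others, and an integral linear inequality on $\sum_i\ve x^i$ cuts off $\ve t$ alone. Add one such row to the coupling constraint for each $\ve t\notin S$.

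(b) Let $a_i=(Nk+1)(k+1)^{i-1}$ and $\ve x^i(t)=(a_it,-(a_i+1)t)$ for $t\in[k]$. These are the integer solutions of
\[
(a_i+1)x_1+a_ix_2=0,\qquad x_1\le a_ik,\qquad x_2\le-(a_i+1).
\]
If $T$ is ordered by $\sum_i(k+1)^{i-1}t_i$, then $y_1$ strictly increases and $y_2$ strictly decreases. Take $\varphi$, $\rho$ and $R$ as in the proof of Lemma \ref{lem:glue}, and write $\varphi=(\varphi+\Lambda y_1)+(-\Lambda y_1)$. For large $\Lambda$, the first summand is an increasing function $c_1$ of $y_1$, and the second is an increasing function $c_2$ of $y_2$. Extend both to increasing functions on $\R$ and translate the strategies by $R\ve1$. Put
\[
\hat c_j(y)=\kappa_j+\begin{cases}c_j(y-(N-1)R)-c_j(\rho)&\text{if }y\le NR-\rho,\\ c_j(y-NR)-c_j(-\rho)&\text{if }y\ge NR-\rho,\end{cases}
\]
with $\kappa_j$ chosen so that $\hat c_j(0)=0$. These functions are increasing, and the computation at the end of the proof of Lemma \ref{lem:glue} shows that player $i$ pays $C_i(\ve t)$ plus a constant. \eoproof

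Theorem \ref{thm:main} leaves two possible values for $\nu(N,k)$ when $k>2^N$, when $k\le3$, and when $N\le11$ is odd. We have not determined in general which of them is correct.

\begin{thebibliography}{11}

\bibitem{CGST} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming} 34 (1986), 251--264.

\bibitem{DR} H.~Dinh and A.~Russell. Quantum and randomized lower bounds for local search on vertex-transitive graphs. arXiv:0806.3437.

\bibitem{FW} K.~Fukuda and C.~Weibel. $f$-vectors of Minkowski additions of convex polytopes. \emph{Discrete \& Computational Geometry} 37 (2007), 503--516.

\bibitem{Glover} F.~Glover. Improved linear integer programming formulations of nonlinear integer problems. \emph{Management Science} 22 (1975), 455--460.

\bibitem{HOW} R.~Hemmecke, S.~Onn and R.~Weismantel. Nash-equilibria and $N$-fold integer programming. arXiv:0903.4577.

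\bibitem{Milchtaich} I.~Milchtaich. Representation of finite games as network congestion games. \emph{International Journal of Game Theory} 42 (2013), 1085--1096.

\bibitem{MS} D.~Monderer and L.~S.~Shapley. Potential games. \emph{Games and Economic Behavior} 14 (1996), 124--143.

\bibitem{Rosenthal} R.~W.~Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory} 2 (1973), 65--67.

\bibitem{Sanyal} R.~Sanyal. Topological obstructions for vertex numbers of Minkowski sums. arXiv:math/0702717.

\bibitem{SH} J.~Schmidt-Hieber. The Kolmogorov--Arnold representation theorem revisited. arXiv:2007.15884.

\bibitem{Warren} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133 (1968), 167--178.

\end{thebibliography}

\end{document}
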